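# The Maxwell Formula for Randomly Interleaved Linear Codes on Multiple Access and Pauli Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that each user of a finite-alphabet memoryless multiple-access channel (MAC) sends a random coset of an arbitrary linear code through an independent, uniformly random interleaver. For a fixed number of users, we prove that the equivocation per channel use is the maximum of an explicit trial entropy over the fixed points of density evolution, up to an error that vanishes uniformly over the codes. No sparsity or convexity is assumed.

We give three applications. Permuted Reed-Muller (RM) codes have sublinear equivocation throughout the uniform-input rate region of every such MAC with binary inputs. The Maxwell formula holds for turbo, irregular LDPC and generalized LDPC ensembles on binary memoryless symmetric (BMS) channels with finite output. For two stabilizer codes concatenated through a random interleaver, with inner rate bounded away from zero, we obtain the asymptotic coherent information on every memoryless Pauli channel. The main new step replaces the convexity used in interpolation proofs by a correlation inequality.

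## I. Introduction

### A. Overlapping Codes and Interleavers

RM codes achieve capacity on BMS channels [2], [3], [4]. With scrambling, they also achieve the symmetric capacity of a class of finite-state channels [5]. With several users, a new obstruction appears. Abdelhadi, Sandon, Abbe and Urbanke [1] found the rate region of two RM codes on MACs with correlated additive noise, which they call Q-MACs. It is the usual pentagon cut by a fourth constraint, caused by the overlap $C_1\cap C_2$ of the codes. They suggest replacing $C_1$ by a permuted copy $\pi C_1$, but do not analyze this option.

For arbitrary codes, this is the setting of interleave-division multiple access [6]. It also contains a central single-user problem. If the MAC reveals the sum of its inputs, what remains is to decode $\pi C_1\cap C_2$, and LDPC and turbo ensembles are built by this kind of intersection. An exact theory of interleaved codes on the MAC must therefore give their maximum a posteriori (MAP) thresholds as well.

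### B. Contributions – Executive Summary

Theorem 1 determines, up to $o(n)$, the equivocation of randomly interleaved linear coset codes on any finite-alphabet memoryless MAC. The answer depends only on how each code behaves alone on memoryless channels. The codes may be dense, and they need not be good.

Theorem 2 evaluates the formula for RM codes and shows that the fourth constraint of [1] disappears. Theorem 3 specializes it to classical concatenated codes, and Theorem 4 to concatenated stabilizer codes.

### C. The Maxwell Construction

Méasson, Montanari, Richardson and Urbanke [7], [8] developed the prediction that MAP performance can be read from the fixed points of iterative decoding. Montanari [9] proved one inequality for a class of LDPC ensembles by interpolation. Equality is known for classes of LDPC ensembles [10], for sparse factor graphs satisfying a positivity condition [11], [12], and for the rank of sparse matrices [13]. For the MAC, spatially coupled LDPC codes were studied by density evolution in [14].

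These proofs use a sparse graph, together with erasure structure or a convexity property of the constraints. We know of no earlier formula for arbitrary component codes, and of no earlier proof for turbo codes on general BMS channels.

### D. Non-Convex Inference

The interaction between different users is not convex. For Gaussian models, Chen, Mourrat and Xia [15] overcome this difficulty through a Hamilton-Jacobi equation and the joint concavity of mutual information in the channel parameters. That concavity fails for general channels [16]. For the sparse stochastic block model, Dominguez and Mourrat obtain a one-sided bound and a representation of the limit at an unspecified critical point [17].

We use a discrete version of their Hamilton-Jacobi viewpoint. In place of concavity, we use only the fact that additional observations improve every estimate. This is enough to identify the critical point.

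## II. Definitions

### A. Interleaved systems and density evolution

Logarithms are in base two. Fix $k\ge2$, a constant $L$, a finite abelian group $\mathcal X$ and a finite set $\mathcal Y$. Let $W(y|x_1,\dots,x_k)$ be a memoryless MAC from $\mathcal X^k$ to $\mathcal Y$.

**Definition 1** (Interleaved system). User $j$ has a subgroup $C_j\subseteq\mathcal X^{n+n_j}$, where $0\le n_j\le Ln$. It sends a uniform word $\mathbf X_j$ of a uniformly random coset of $C_j$, independently of the other users. Thus $\mathbf X_j$ is uniform on $\mathcal X^{n+n_j}$.

The last $n_j$ coordinates are *private* and pass through a memoryless channel $V_j$ from $\mathcal X$ to $\mathcal Y$. Let $B_j$ consist of the coset and the private outputs, and put $B=(B_j)_j$.

The first $n$ coordinates are *shared*. At time $i$, the MAC has input $(X_{1,\pi_1(i)},\dots,X_{k,\pi_k(i)})$ and output $Y_i$, where the $\pi_j$ are independent uniform permutations. The normalized equivocation is
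$$\mathsf H=\tfrac1nH(\mathbf X_1,\dots,\mathbf X_k\mid \mathbf Y,B,\pi).$$

The ordinary MAC has $n_j=0$. Private coordinates are needed for concatenated codes.

Let $\Delta$ be the set of distributions on $\mathcal X$. A *density* is a probability measure on $\Delta$, such as the law of a posterior. Densities form a compact space $\mathcal M$ under weak convergence.

Write $a\preceq a'$ if $\int\phi\,da\le\int\phi\,da'$ for all continuous convex $\phi$. By Strassen's theorem [18], this holds exactly when there is a coupling of $\xi\sim a$ and $\xi'\sim a'$ with $\mathbb E[\xi'|\xi]=\xi$. In other words, $a$ is a degraded version of $a'$. Tuples are ordered componentwise. For $a\in\mathcal M^k$, put $a_{-j}=\bigotimes_{i\ne j}a_i$.

**Definition 2** (Single-user experiment). A *probe* of user $j$ with label $\zeta=(\xi_i)_{i\ne j}\in\Delta^{k-1}$ is the channel obtained from $W$ by drawing each other input $x_i$ independently from $\xi_i$.

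Let $\nu$ be a measure on labels with mass $|\nu|\le1$. Independently give each shared coordinate a probe with label drawn from $\nu$, or no probe with probability $1-|\nu|$. The receiver sees $B_j$, the labels and the probe outputs. Define:

- $\mathsf H_j(\nu)$, the equivocation of $\mathbf X_j$ divided by $n$;
- $E_j(\nu)$, the law of the posterior of a uniformly chosen shared coordinate, given everything except its own probe.

**Definition 3** (Fixed points and trial entropy). A tuple $a\in\mathcal M^k$ is a *fixed point* if $a_j=E_j(a_{-j})$ for all $j$. Draw $\xi_j\sim a_j$ independently, then $X_j\sim\xi_j$, then $Y\sim W(\cdot|X)$. The *trial entropy* is
$$\mathcal B(a)=\sum_j\mathsf H_j(a_{-j})+\sum_jI(X_j;Y|\xi)-I(X_1,\dots,X_k;Y|\xi).$$

### B. Contributions – Extended Version

We study partial systems, in which some uses of the MAC are replaced by probes. The argument has five parts.

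- **Ordering.** The predicted value satisfies one half of a Hamilton-Jacobi equation. This uses the monotonicity of the potential along ordered runs of density evolution, an idea from threshold saturation [19].
- **Decoupling.** Revealing a few symbols makes posteriors nearly independent [20], [11]. Concentration of the log-likelihood then controls their empirical law, in the spirit of [21].
- **Smoothing.** The true entropy, averaged over a small box of parameters, satisfies the other half of the equation, even across phase transitions. This is the main new step. It adapts the proof of Harris' inequality [22].
- **Comparison.** A maximum principle gives one inequality of the theorem. It also compares each code with a direct sum of many copies of itself.
- **Cavity.** The direct sums form a sparse system. The scheme of Aizenman, Sims and Starr [23] applies to it and gives the reverse inequality.

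## III. Main Results

### A. The equivocation of interleaved codes

**Theorem 1.** *There is a sequence $\varepsilon_n\to0$, depending only on $k,L,|\mathcal X|,|\mathcal Y|$, such that every interleaved system has a fixed point and satisfies*
$$\Big|\,\mathsf H-\max_{a\text{ fixed point}}\mathcal B(a)\Big|\le\varepsilon_n .$$

**Remark 1.** The restriction to fixed points is necessary. Take $Y=X_1+X_2$, $C_1=\mathbb F_2^n$ and $C_2=\{0\}$. Then $\mathsf H=0$, but $\mathcal B(a)=1$ when $a_1$ is noiseless and $a_2$ is useless. An interpolation bound valid for every trial density therefore cannot hold here.

We first restate the theorem in terms of output entropies. Let $h(\xi_1,\dots,\xi_k)$ be the output entropy of $W$ for independent inputs with laws $\xi_j$. Extend $h$ to signed measures by integration. We write $h(a_j,\nu)$ when $a_j$ occupies slot $j$ and $\nu$ occupies the others.

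In Definition 2, put
$$G_j(\nu)=\tfrac1nH(\text{probe outputs}\mid B_j,\text{labels}).$$
Differentiating the law of one label at a time and using the chain rule for entropy gives
$$\tfrac{d}{ds}G_j(\nu_s)=h\big(E_j(\nu_s),\dot\nu_s\big).\tag{1}$$
Both $G_j$ and $E_j$ are weakly continuous. Indeed, for given labels the experiment has finitely many outcomes, with probabilities continuous in the labels.

For $t\ge0$ and measures $\mu=(\mu_j)$ with $t+|\mu_j|\le1$, define
$$F_j(a)=E_j(\mu_j+ta_{-j}),\qquad U_{t,\mu}(a)=\sum_jG_j(\mu_j+ta_{-j})-t(k-1)h(a),$$
$$M(t,\mu)=\min\{U_{t,\mu}(a):F(a)=a\}.$$

Let $K_0=\frac1n\sum_jH(\mathbf X_j|B_j)+H(Y|X)$, where $X$ is uniform on $\mathcal X^k$. The chain rule gives $\mathsf H=K_0-\frac1nH(\mathbf Y|B,\pi)$. At a fixed point every $a_j$ has uniform mean, and the chain rule also gives $\mathcal B(a)=K_0-U_{1,0}(a)$. So we must prove
$$H(\mathbf Y|B,\pi)=nM(1,0)+o(n).\tag{2}$$

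**Lemma 1** (Ordering).

*(a) The function $h$ is nonincreasing in each density. If $i\ne j$, $a_i\preceq a_i'$ and $a_j\preceq a_j'$, then $h(a_i'-a_i,\,a_j'-a_j,\,\cdot)\le0$ for any densities in the other slots.*

*(b) The minimum $M(t,\mu)$ exists. If $a\preceq F(a)$ or $a\succeq F(a)$, then $M(t,\mu)\le U_{t,\mu}(a)$.*

*(c) Let $b$ attain $M(t,\mu)$, and let $\delta_{j,\zeta}$ denote a unit mass at label $\zeta$ of user $j$. For all admissible $s\ge0$,*
$$M(t,\mu)-M(t-s,\mu)\ge s\,h(b),\qquad M(t,\mu+s\delta_{j,\zeta})-M(t,\mu)\le s\,h(b_j,\zeta).$$

*Proof.* (a) The first claim follows from concavity of entropy. For the second, realize the degradations as Markov chains $X_i-\xi_i'-\xi_i$, independent across users. The mixed difference equals
$$I(\xi_i';\xi_j'|\xi)-I(\xi_i';\xi_j'|Y,\xi),$$
and its first term is zero.

(b) The map $F$ is nondecreasing in $a$, $t$ and $\mu$, because the receiver can degrade labels and discard probes. Put $a^s=(1-s)a+sF(a)$ for $0\le s\le1$. By (1),
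$$\tfrac d{ds}U_{t,\mu}(a^s)=t\sum_{j}\sum_{i\ne j}h\big(F_i(a)-a_i,\ F_j(a^s)-a_j^s,\ (a^s_l)_{l\ne i,j}\big).$$
If $a\preceq F(a)$, then $a\preceq a^s\preceq F(a)\preceq F(a^s)$, so every term is nonpositive by (a). If $a\succeq F(a)$, both differences change sign and the conclusion is the same.

Thus the iterates of $F$ form a monotone sequence along which $U$ does not increase. The sequence converges, since $\mathcal M$ is compact and convex functions determine measures. By continuity, its limit is a fixed point.

The tuple of point masses at the uniform distribution satisfies $a\preceq F(a)$. Hence the compact set of fixed points is nonempty and the minimum exists.

(c) At each of the two new parameter values, $b$ is comparable with its image under $F$. By (b), $M$ there is at most $U(b)$. For $t'\le t$ we have $E_j(\mu_j+t'b_{-j})\preceq b_j$, so (1) and (a) give
$$\partial_{t'}U_{t',\mu}(b)\ge kh(b)-(k-1)h(b)=h(b).$$
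Adding mass at $\zeta$ makes the extrinsic density of user $j$ at least $b_j$, so $U(b)$ grows at rate at most $h(b_j,\zeta)$. Integrating proves both bounds. ∎

We now introduce partial systems. Fix $\omega>0$. Choose finite sets of labels $\Lambda_j$ such that every label $\zeta$ of user $j$ has some $e\in\Lambda_j$ with $\sup_\xi|h(\xi,\zeta)-h(\xi,e)|\le\omega$. Their sizes can be bounded independently of $W$. Let $\Lambda$ be their disjoint union, and put $h_e(a)=h(a_j,e)$ for $e\in\Lambda_j$. Changing one slot at a time shows that
$$h(a)-h(b)\le\sum_j\max_{e\in\Lambda_j}\big(h_e(a)-h_e(b)\big)+2k\omega.\tag{3}$$
Through Lemma 4, error terms may depend on $\omega$, but not on the codes or channels.

Let $\mathbf m=(m_0,(m_e)_{e\in\Lambda})$ be a vector of nonnegative integers. The *partial system* $\mathbf m$ consists of $B$ and the following observations:

- $m_0$ *nodes*, each a use of $W$ on one shared coordinate of every user;
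- $m_e$ probes with label $e$, for each $e\in\Lambda$;
- $s$ *pins*, each revealing one shared coordinate of every user, where $s$ is uniform on $\{0,\dots,T-1\}$.

Unless stated otherwise, $T$ is the square root of the shared length, rounded up. Coordinates are assigned by independent uniform orderings, one per user, and none is used twice. The remaining shared coordinates are *free*.

Let $O$ consist of $B$, $s$, the positions and the outputs. Let $g(\mathbf m)$ be the entropy of the outputs given $B$, $s$ and the positions. Let $\rho_j$ be the empirical law of the posteriors, given $O$, of the free coordinates of user $j$.

The mean $\alpha(\mathbf m)=\mathbb E\rho$ is nondecreasing in $\mathbf m$. To see this, set aside a random coordinate first and then add observations on the others.

Put $p_e(\mathbf m)=g(\mathbf m+1_e)-g(\mathbf m)$ for $e\in\{0\}\cup\Lambda$. These increments lie in $[0,\log|\mathcal Y|]$. They are nonincreasing in $\mathbf m$, because conditioning reduces entropy. The chain rule gives
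$$p_e(\mathbf m)=\mathbb E\,h_e(\rho)=h_e(\alpha(\mathbf m)),\qquad e\in\Lambda.\tag{4}$$

**Lemma 2** (Decoupling). *Suppose that the nodes and probes leave at least $2T$ shared coordinates of each user unoccupied.*

*(a) Fix $d$ and choose $d$ distinct free coordinates of each user uniformly. As $T\to\infty$, their joint posterior is within $o(1)$ of the product of its marginals in expected total variation. Given $O$, the law of these marginals is within $o(1)$ of independent sampling from the $\rho_j$. In particular,*
$$p_0(\mathbf m)=\mathbb E\,h(\rho)+o(1).$$
*This part also holds when the users have different lengths.*

*(b) If there is room for $\ell$ more probes with label $e$, then*
$$\mathbb E\Big(\frac{g(\mathbf m+\ell1_e)-g(\mathbf m)}{\ell}-h_e(\rho)\Big)^+=O(\sqrt n/\ell).$$

*Proof.* (a) List the coordinates left by the nodes and probes in their random order. Let $Z_i$ be the $k$-tuple of symbols in the $i$th places, so that the pins are $Z_1,\dots,Z_s$. Condition throughout on $B$, the orderings, and the node and probe outputs.

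Take $J\subset(T,2T]$ with $|J|\le kd$, and $i\in(T,2T]\setminus J$. Exchanging places $i$ and $s+1$ preserves the joint law, so
$$\frac1T\sum_{s<T}I(Z_i;Z_J|Z_{\le s})=\frac1T\sum_{s<T}I(Z_{s+1};Z_J|Z_{\le s})\le\frac{H(Z_J)}T=O(1/T).$$
The orderings of different users are independent, so we may take the $kd$ chosen coordinates from $kd$ different tuples of index above $T$. By the chain rule, the mean relative entropy between their posterior and the product of its marginals is $O(1/T)$. Pinsker's inequality gives the first claim.

The second claim compares sampling with and without replacement from at least $T$ coordinates. The formula for $p_0$ follows from the case $d=1$ and continuity of entropy.

(b) Let $\mathcal L$ be the negative log-probability of all outputs, including private ones, given the cosets, $s$ and the positions. Suppose that observation $\beta$ has channel $K_\beta$, position $v_\beta$, true input $u_\beta$ and output $y_\beta$. Since $C=\prod_jC_j$ is a group,
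$$\mathcal L=-\log\frac1{|C|}\sum_{c\in C}\prod_\beta K_\beta(y_\beta\mid u_\beta+c_{v_\beta}).$$
Given $s$, the $O(n)$ pairs $(u_\beta,y_\beta)$ and the $k$ orderings are mutually independent.

Deleting one or two factors changes $\mathcal L$ by a conditional self-information on a bounded alphabet, which has second moment $O(1)$. Resampling one pair, or transposing two places of one ordering, preserves the law and affects at most two factors. Each such operation therefore changes $\mathcal L$ by $O(1)$ in mean square.

For a uniform permutation, the spectral gap of random transpositions [24] gives
$$\operatorname{Var}f(\pi)\le\frac1{2n}\sum_{i<i'}\mathbb E\big(f(\pi)-f(\pi\circ(i\,i'))\big)^2 .$$
With the Efron-Stein inequality, this yields $\operatorname{Var}(\mathcal L|s)=O(n)$. The conditional mean varies by $O(T)$ with $s$, so $\operatorname{Var}\mathcal L=O(n)$.

Add the $\ell$ probes and call the new value $\mathcal L'$. The variable $\mathbb E[\mathcal L'-\mathcal L\mid O]$ has mean $g(\mathbf m+\ell1_e)-g(\mathbf m)$ and variance $O(n)$. It is the entropy of the new outputs given their positions and the realized value of $O$. By subadditivity it is at most $\ell h_e(\rho)$, which proves (b). ∎

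Set $\ell=\lceil n^{2/3}\rceil$, $w=\lceil n^{5/6}\rceil$ and $r=n^{11/12}$. Put $\sigma_j(\mathbf m)=m_0+\sum_{e\in\Lambda_j}m_e$, and let $\mathcal D$ be the set of $\mathbf m$ with all $\sigma_j\le n-r$. Call $\mathbf m$ *interior* if $m_0\ge1$ and all $\sigma_j\le n-2r$. For large $n$, the margin $r$ leaves room for all the shifts below. At interior points, define
$$D_0f=f(\mathbf m)-f(\mathbf m-1_0),\qquad D_ef=\frac{f(\mathbf m+\ell1_e)-f(\mathbf m)}{\ell}\quad(e\in\Lambda).$$

**Definition 4.** A function $f$ on $\mathcal D$ is *$\eta$-lower* if at each interior point there is $a\in\mathcal M^k$ with
$$D_0f\le h(a)+\eta,\qquad D_ef\ge h_e(a)-\eta\quad\text{for all }e\in\Lambda.$$
It is *$\eta$-upper* if at each interior point there is a random $b\in\mathcal M^k$ with
$$D_0f\ge\mathbb E\,h(b)-\eta,\qquad\mathbb E\max_{e\in\Lambda}\big(D_ef-h_e(b)\big)^+\le\eta.$$

Identify $\mathbf m/n$ with a pair $(t,\mu)$. By Lemma 1(c), the function $nM(\mathbf m/n)$ is $0$-upper. By Lemma 2 and the inequality $D_0g\ge p_0(\mathbf m)$, the function $g$ is $o(1)$-upper, with $b=\rho$.

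For $N\ge1$, the *$N$-fold system* replaces each $C_j$ by the direct sum of $N$ copies and interleaves all $Nn$ shared coordinates together. It has the same $G_j$ and $E_j$ as the original system. Write $g_N$ for its function $g$, and define
$$f_N(\mathbf m)=\tfrac1N\,\mathbb E\,g_N(N\mathbf m+\mathbf u),$$
where the coordinates of $\mathbf u$ are independent and uniform on $\{0,\dots,Nw-1\}$.

**Lemma 3** (Smoothing). *As $n\to\infty$, the function $f_N$ is $(2k\omega+o(1))$-lower, uniformly in $N$.*

*Proof.* All quantities below refer to the $N$-fold system at $N\mathbf m+\mathbf u$. Put $a(\mathbf u)=\alpha(N\mathbf m+\mathbf u)$ and $\bar a=\mathbb E\,a(\mathbf u)$.

Shifting one coordinate of $\mathbf u$ by at most $N\ell$ changes its law by at most $\ell/w=o(1)$ in total variation. The increments of $g_N$ are bounded, so (4) gives
$$D_ef_N=\mathbb E\,p_e+o(1)=h_e(\bar a)+o(1),\qquad D_0f_N=\mathbb E\,p_0+o(1).\tag{5}$$

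Let $q_e$ be the average increment of $g_N$ over the next $N\ell$ steps in direction $e$. Then $q_e\le p_e$, and the same shift estimate gives $\mathbb E(p_e-q_e)=o(1)$. Given $\mathbf u$, the variable $h_e(\rho)$ has mean $p_e$. Lemma 2(b) therefore gives
$$\mathbb E\,|h_e(\rho)-p_e|=2\,\mathbb E(p_e-h_e(\rho))^+\le2\,\mathbb E(p_e-q_e)+O\Big(\frac{\sqrt{Nn}}{N\ell}\Big)=o(1).$$
By Lemma 2(a) and (3),
$$\mathbb E\,p_0\le\mathbb E\,h(a(\mathbf u))+2k\omega+o(1).$$
In view of (5), it remains to prove the correlation inequality
$$\mathbb E\,h(a(\mathbf u))\le h(\bar a).\tag{6}$$

Fix $j$ and put
$$\phi(\mathbf u,\mathbf v)=h\big(\bar a_1,\dots,\bar a_{j-1},a_j(\mathbf u),a_{j+1}(\mathbf v),\dots,a_k(\mathbf v)\big).$$
The map $a(\cdot)$ is nondecreasing. Apply Lemma 1(a) to slot $j$ and each later slot in turn. For $\mathbf u\le\mathbf u'$ and $\mathbf v\le\mathbf v'$, this gives
$$\phi(\mathbf u,\mathbf v)+\phi(\mathbf u',\mathbf v')\le\phi(\mathbf u,\mathbf v')+\phi(\mathbf u',\mathbf v).$$

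Start from $\mathbf v=\mathbf u$ and replace the coordinates of $\mathbf v$ by independent copies, one at a time. In a given step, freeze the other coordinates and write $\phi(x,y)$ for the dependence on the active one. For i.i.d. $x,y$,
$$2\,\mathbb E[\phi(x,x)-\phi(x,y)]=\mathbb E[\phi(x,x)+\phi(y,y)-\phi(x,y)-\phi(y,x)]\le0 .$$
So no step decreases the expectation. At the end $\mathbf u$ and $\mathbf v$ are independent, and linearity replaces $a_j(\mathbf u)$ by $\bar a_j$. Doing this for $j=1,\dots,k$ proves (6). ∎

**Lemma 4** (Comparison). *Let $f$ be $\eta$-lower and $f'$ be $\eta$-upper, both of size $O(n)$. Let $\mathbf m^*$ have $\lfloor n-3r\rfloor$ nodes and no probes. Then*
$$(f-f')(\mathbf m^*)\le\max_{\mathbf m\in\mathcal D,\ m_0=0}(f-f')(\mathbf m)+\big((2k+2)\eta+2k\omega+o(1)\big)n .$$

*Proof.* Choose a constant $K$ such that $Kn$ exceeds the oscillation of $f-f'$. Put
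$$\Phi(\sigma)=Kn\,r^{-2}\big((\sigma-n+3r)^+\big)^2,\qquad\delta=(2k+2)\eta+2k\omega+n^{-1/7}.$$
Let $\mathbf m$ maximize $f-f'-\delta m_0-\sum_j\Phi(\sigma_j)$ over $\mathcal D$. Since $\Phi$ vanishes at $\mathbf m^*$, it suffices to show that $m_0=0$ for large $n$.

Suppose that $m_0\ge1$. We have $\Phi(n-2r)=Kn$, so comparison with the zero vector shows that $\mathbf m$ is interior. Put $\lambda_j=\Phi'(\sigma_j)$. The derivative $\Phi'$ is $O(n^{-5/6})$-Lipschitz, so maximality gives
$$D_0f-D_0f'\ge\delta+\sum_j\lambda_j-O(n^{-5/6}),\tag{7}$$
$$D_ef-D_ef'\le\lambda_j+O(n^{-1/6})\qquad(e\in\Lambda_j).$$

Take $a$ and $b$ from Definition 4, and put $\Theta=\max_e(D_ef'-h_e(b))^+$. For $e\in\Lambda_j$,
$$h_e(a)-h_e(b)\le\lambda_j+\eta+\Theta+O(n^{-1/6}).$$
Now (3) and $\mathbb E\Theta\le\eta$ give
$$D_0f-D_0f'\le h(a)-\mathbb E\,h(b)+2\eta\le\sum_j\lambda_j+(2k+2)\eta+2k\omega+O(n^{-1/6}).$$
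This contradicts (7). ∎

Let $J_N$ be the output entropy $H(\mathbf Y|B,\pi)$ of the full $N$-fold system.

**Lemma 5** (Cavity). *For fixed $n$, codes and channels, $\liminf_{N\to\infty}J_N/N\ge nM(1,0)$.*

*Proof.* Here constants may depend on $n$, and $T$ is a free parameter. Let $\gamma_N$ be the value of $g$ for the $N$-fold system with $Nn-2T$ nodes and no probes. Then $\gamma_N=J_N+O(T)$, so for every fixed $T$,
$$\liminf_N J_N/N\ge\liminf_N(\gamma_{N+1}-\gamma_N).$$
It therefore suffices to prove that $\liminf(\gamma_{N+1}-\gamma_N)\ge nM(1,0)$ along every sequence with $T\to\infty$ and $N/T\to\infty$.

*The increment.* Let $\Gamma$ be the $N$-fold partial system with $Nn-2T-(k-1)n$ nodes and no probes, and let $\rho$ be its tuple of empirical laws. Adding $(k-1)n$ nodes and using Lemma 2(a) gives
$$\gamma_N=g(\Gamma)+(k-1)n\,\mathbb E\,h(\rho)+o(1).$$

In the system defining $\gamma_{N+1}$, consider the last copy of each code. With probability $1-O(T/N)$, their $kn$ shared coordinates lie in $kn$ distinct nodes. Any two placements of these coordinates can be coupled so that the resulting systems differ in $O(1)$ observations. Conditioning on this event thus changes $\gamma_{N+1}$ by $O(T/N)$.

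On this event, the system is obtained from $\Gamma$ by attaching one new copy of each code. Each new shared coordinate forms a node with random free coordinates of the other users. By Lemma 2(a), given the observations of $\Gamma$, the new copies undergo independent single-user experiments with label laws $\rho_{-j}$, up to $o(1)$. Hence
$$\gamma_{N+1}=g(\Gamma)+n\sum_j\mathbb E\,G_j(\rho_{-j})+o(1).$$
Subtracting,
$$\gamma_{N+1}-\gamma_N=n\,\mathbb E\,U_{1,0}(\rho)+o(1).\tag{8}$$

*The fixed-point equation.* Choose a uniform free coordinate $v$ of user $j$ in $\Gamma$. Given the observations, its posterior $\xi_v$ has law $\rho_j$. The place of $v$ within its copy is uniform. With probability $1-O(T/N)$, the other $n-1$ shared coordinates of that copy lie in nodes.

Delete the copy and these nodes. This leaves a partial system $\Gamma'$ with empirical laws $\rho'$, and $\Gamma$ is recovered by attaching the copy at random free coordinates. Lemma 2(a), applied to $\Gamma'$, has two consequences.

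First, given the observations of $\Gamma'$, the law of $\xi_v$ approaches $E_j(\rho'_{-j})$ in probability. Second, a further random free coordinate is asymptotically independent of the attachment symbols, so the attachment changes its posterior by $o(1)$ on average. The two sets of free coordinates differ in $O(1)$ elements. Thus the distance between $\rho$ and $\rho'$ in $\mathcal M^k$ tends to zero in probability.

For continuous $\phi$ on $\Delta$ and $\Psi$ on $\mathcal M^k$, it follows that
$$\mathbb E\Big[\Psi(\rho)\!\int\!\phi\,d\rho_j\Big]=\mathbb E[\Psi(\rho')\phi(\xi_v)]+o(1)=\mathbb E\Big[\Psi(\rho)\!\int\!\phi\,dE_j(\rho_{-j})\Big]+o(1).$$
Every subsequential limit law of $\rho$ is therefore supported on fixed points, where $U_{1,0}\ge M(1,0)$. Now apply (8). ∎

*Proof of Theorem 1.* At $m_0=0$, the users do not interact. Removing the pins costs $O(\sqrt n)$, as does replacing the fixed probe counts by the multinomial counts of Definition 2. Smoothing costs $O(w)$. So on this face, each of $g$, $f_N$ and $nM(\cdot/n)$ equals $n\sum_jG_j(\mu_j)+O(w)$, uniformly in $N$.

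At $\mathbf m^*$, bounded increments give $g=J_1+O(r)$ and $f_N=J_N/N+O(r)$. Lemma 1(c) gives $M(\mathbf m^*/n)\le M(1,0)$.

Apply Lemma 4 to the pairs $(f_1,\,nM(\cdot/n))$ and $(f_N,\,g)$. For a constant $c_k$ depending only on $k$,
$$J_1\le nM(1,0)+(c_k\omega+o(1))n,\qquad J_N/N\le J_1+(c_k\omega+o(1))n .$$
The errors are uniform in $N$, the codes and the channels. Let $N\to\infty$ in the second inequality and use Lemma 5. This gives
$$|J_1-nM(1,0)|\le(c_k\omega+o(1))n .$$
Since $\omega$ is arbitrary, (2) follows. ∎

### B. RM codes for multiple access channels

Call a sequence of binary linear codes with rates tending to $R\in(0,1)$ *universal* if its equivocation is $o(n)$ on every BMS channel of capacity above $R$. RM codes are universal, because their bit error probability vanishes on these channels [2].

**Theorem 2.** *Let $\mathcal X=\mathbb F_2$ and $n_j=0$, and let the $C_j$ be universal with limiting rates $R_j$. Then*
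$$\mathsf H\longrightarrow\max_{S\subseteq\{1,\dots,k\}}\Big(\sum_{j\in S}R_j-I(X_S;Y|X_{S^c})\Big),$$
*where the inputs are independent and uniform. In particular, $\mathsf H\to0$ exactly on the uniform-input rate region. In that region, adding $o(n)$ random parity checks to each code makes the block error probability vanish.*

*Proof.* Revealing the words of the users outside $S$ gives the lower bound.

For the upper bound, first consider a universal code on a BMS channel of capacity $c\le R$. Reveal each symbol with probability $\beta$. This raises the capacity by $\beta(1-c)$ and lowers the normalized equivocation by at most that amount. Choosing the new capacity just above $R$, and using the converse bound $R-c$, shows that the normalized equivocation tends to $R-c$. So on every BMS channel it tends to $(R-c)^+$.

Take maximizing fixed points and pass to a subsequence along which they converge to some $a$. With a random coset, the experiment $a_{-j}$ is equivalent to a BMS channel of capacity $c_j=I(X_j;Y|\xi_{-j})$. By (1),
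$$|G_j(\nu)-G_j(\nu')|\le\sup_\xi|h(\xi,\nu-\nu')|$$
for every code, also when some symbols are revealed. Hence $\mathsf H_j\to(R_j-c_j)^+$ along the fixed points.

Let $S=\{j:c_j<R_j\}$ and take $j\in S$. For small $\beta$, revealing symbols lowers $\mathsf H_j$ by $\beta(1-c_j)+o(1)$. At a fixed point, subadditivity bounds this decrease by $\beta H(X_j|Y,\xi)$. In the limit,
$$H(X_j|Y,\xi)\ge1-c_j=H(X_j|Y,\xi_{-j}).$$
Thus $I(X_j;\xi_j|Y,\xi_{-j})=0$. The pair $(Y,\xi_{-j})$ is independent of $\xi_j$ given the bit $X_j$, and it does not determine $X_j$. It follows that $\xi_j$ is independent of $X_j$.

Consequently $I(X_j;Y|\xi)=c_j$ for $j\in S$, and the limit of $\mathcal B$ is
$$\sum_{j\in S}R_j-I(X_S;Y|X_{S^c})+\Big(\sum_{j\notin S}I(X_j;Y|\xi)-I(X_{S^c};Y|\xi)\Big).$$
The last bracket is nonpositive, since the inputs are independent given $\xi$. Theorem 1 gives the upper bound.

Finally, suppose that $\mathsf H\le\delta^2$ with $0<\delta\to0$. By Markov's inequality, with probability at least $1-\delta$ the transmitted tuple is among those with posterior at least $2^{-\delta n}$. There are at most $2^{\delta n}$ of these. Add $\lceil\delta n+\sqrt n\rceil$ random checks to each code, with their values included in the coset. The expected number of wrong candidates that survive is at most $2^{-\sqrt n}$. ∎

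**Remark 2.** On a Q-MAC the cosets have no effect, and one permutation can be taken to be the identity. So Theorem 2 covers the pair $(\pi C_1,C_2)$ proposed in [1]. Some extra check is needed for block decoding in general: on $Y=X_1+X_2$, complementing both RM codewords leaves the output unchanged.

### C. Overlaps, LDPC codes and turbo codes

For $k=2$, let $C^\pi$ be the *glued code*. It consists of the pairs $(c_1,c_2)\in C_1\times C_2$ whose interleaved shared parts agree. Send a random coset of it, with the common part passing through a channel $V_0$ and the private parts through $V_1$ and $V_2$.

This experiment is the interleaved system on the MAC
$$Y=\big(X_1-X_2,\ V_0(X_1)\big).\tag{9}$$
Indeed, the two cosets and the differences of the shared symbols specify exactly a coset of $C^\pi$.

Direct sums of repetition codes and of parity-check codes give the configuration-model LDPC ensembles, with one private symbol per variable node. Other local codes give generalized LDPC ensembles. Two convolutional codes give parallel or serial turbo ensembles.

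Identify a BMS channel with its density. Write $\circledast$ for combining independent observations of one bit, and $H(a)$ for the entropy of that bit given the observation. In the next theorem, the argument of $\mathsf H_j$ and $E_j$ is the BMS channel applied to the shared coordinates.

**Theorem 3.** *Let $C_1,C_2$ be binary linear codes with $n_j\le Ln$. Let $V_0,V_1,V_2$ be fixed BMS channels with finite output, and let $c$ be the density of $V_0$. Uniformly over the codes, the mean equivocation of $C^\pi$, divided by $n$, is*
$$\max\big\{\mathsf H_1(c\circledast a_2)+\mathsf H_2(c\circledast a_1)-H(c\circledast a_1\circledast a_2)\big\}+o(1),$$
*where the maximum is over solutions of $a_1=E_1(c\circledast a_2)$ and $a_2=E_2(c\circledast a_1)$.*

*If $n_1=n_2=0$ and $\psi_j(x)$ is the normalized equivocation of $C_j$ at erasure probability $x$, then*
$$\tfrac1n\mathbb E\dim(\pi C_1\cap C_2)=\max_{x_1=\psi_1'(x_2),\ x_2=\psi_2'(x_1)}\big\{\psi_1(x_2)+\psi_2(x_1)-x_1x_2\big\}+o(1).$$

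*Proof.* Extrinsic densities of random cosets are invariant under flipping the bit, so fixed points consist of BMS densities. On the MAC (9), the probes of user 1 form the channel $c\circledast a_2$, and those of user 2 form $c\circledast a_1$. The mutual information terms of $\mathcal B$ sum to
$$-I(X_1;X_2|Y,\xi)=-H(c\circledast a_1\circledast a_2).$$
Theorem 1 gives the first formula.

For the second, let $V_0$ be useless. The equivocation is then the dimension of the intersection. All observations in Lemma 5 are now linear and noiseless, so every posterior is uniform or deterministic. The fixed points produced there are erasure densities, and Lemma 5 holds with the minimum restricted to them. The proof of Theorem 1 then gives the formula with the same restriction. On erasure densities, $E_j$ acts as $\psi_j'$ by (1). ∎

Thus the MAP threshold, defined by vanishing normalized equivocation, is the point at which the maximal trial entropy stops vanishing. For RM codes, Theorem 2 shows that permuting reduces the rate of the overlap from $\min(R_1,R_2)$ to $(R_1+R_2-1)^+$, the least possible value.

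### D. Quantum Pauli channels

As noted in [1], permuting one component of a CSS code can destroy commutativity. An interleaver placed between two stabilizer codes preserves it, as in quantum serial turbo codes [25].

Identify Pauli operators modulo phases with words over $\mathcal X=\mathbb F_2^2$. Take an inner $[[n',n]]$ stabilizer code with $n'\le Ln$, normalizer $\mathsf N_{\rm in}$ and logical action $\theta:\mathsf N_{\rm in}\to\mathcal X^n$. Take an outer $[[n,\kappa]]$ code with stabilizer $\mathsf S_{\rm out}$ and normalizer $\mathsf N_{\rm out}$. Concatenate them through a uniform permutation of the $n$ qubits.

Set $C_1=\{(\theta(e),e):e\in\mathsf N_{\rm in}\}$. Let $V_1$ add the Pauli noise, and use the MAC (9) with $V_0$ useless. Let $\mathcal B^*_{\mathsf N}$ and $\mathcal B^*_{\mathsf S}$ be the maxima in Theorem 1 for $C_2=\mathsf N_{\rm out}$ and $C_2=\mathsf S_{\rm out}$ respectively.

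**Theorem 4.** *Uniformly over these codes and over memoryless Pauli channels, the coherent information of the maximally mixed code state, averaged over the interleaver, is*
$$\kappa-n\big(\mathcal B^*_{\mathsf N}-\mathcal B^*_{\mathsf S}\big)+o(n).$$

*Proof.* Let $\mathsf S\subseteq\mathsf N$ be the stabilizer and normalizer of the concatenated code, and let $\mathbf e$ be the Pauli error. The coherent information is $\kappa$ minus the entropy of the logical error given the syndrome [26]. That entropy is
$$H(\mathbf e+\mathsf S\mid\mathbf e+\mathsf N)=H(\mathbf e\mid\mathbf e+\mathsf N)-H(\mathbf e\mid\mathbf e+\mathsf S).$$
The two terms on the right are the equivocations of $\mathsf N$ and $\mathsf S$ as classical codes on the additive channel $V_1$. Projection onto the private coordinates identifies the two glued codes with $\mathsf N$ and $\mathsf S$. Apply Theorem 1 to each. ∎

The term $\mathcal B^*_{\mathsf S}$ is the exact first-order gain from degeneracy.

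## IV. Discussion

The theorems average over the interleavers, but they also describe almost every individual choice. A transposition changes the equivocation by $O(1)$, so the variance bound used in Lemma 2 gives fluctuations of order at most $\sqrt n$. We do not construct an explicit interleaver.

The error term is $o(n)$, so the formula does not detect error floors. This is why the block-decoding statement in Theorem 2 uses extra checks. We also make no claim about efficient decoding, or about the cost of evaluating $E_j$ for a dense code.

The group structure enters through the concentration bound in Lemma 2(b). The ordering and smoothing steps otherwise rest on two general facts: independent inputs can only become dependent when a common output is revealed, and more observations give better posteriors. It would be interesting to apply these steps to other non-convex inference problems, such as the block models of [17].

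## References

[1] D. Abdelhadi, C. Sandon, E. Abbe and R. Urbanke, "Reed-Muller codes for quantum Pauli and multiple access channels," arXiv:2506.08651, 2025.

[2] G. Reeves and H. D. Pfister, "Reed-Muller codes on BMS channels achieve vanishing bit-error probability for all rates below capacity," *IEEE Trans. Inf. Theory*, 2024.

[3] E. Abbe and C. Sandon, "A proof that Reed-Muller codes achieve Shannon capacity on symmetric channels," *FOCS*, 2023.

[4] H. D. Pfister, "Yet another proof that Reed-Muller codes achieve capacity," arXiv:2612.50946, 2026.

[5] H. D. Pfister, N. Kashyap, J.-F. Chamberland and G. Reeves, "Reed-Muller codes achieve the symmetric capacity on finite-state channels," arXiv:2604.15295, 2026.

[6] Li Ping, L. Liu, K. Wu and W. K. Leung, "Interleave-division multiple-access," *IEEE Trans. Wireless Commun.*, 2006.

[7] C. Méasson, A. Montanari and R. Urbanke, "Maxwell construction: The hidden bridge between iterative and maximum a posteriori decoding," *IEEE Trans. Inf. Theory*, 2008.

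[8] C. Méasson, A. Montanari, T. Richardson and R. Urbanke, "The generalized area theorem and some of its consequences," *IEEE Trans. Inf. Theory*, 2009.

[9] A. Montanari, "Tight bounds for LDPC and LDGM codes under MAP decoding," *IEEE Trans. Inf. Theory*, 2005.

[10] A. Giurgiu, N. Macris and R. Urbanke, "Spatial coupling as a proof technique and three applications," *IEEE Trans. Inf. Theory*, 2016.

[11] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, "Information-theoretic thresholds from the cavity method," *Adv. Math.*, 2018.

[12] A. Coja-Oghlan, M. Hahn-Klimroth, P. Loick, N. Müller, K. Panagiotou and M. Pasch, "Inference and mutual information on random factor graphs," *STACS*, 2021.

[13] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich and M. Rolvien, "The rank of sparse random matrices," *SODA*, 2020.

[14] A. Yedla, P. S. Nguyen, H. D. Pfister and K. R. Narayanan, "Universal codes for the Gaussian MAC via spatial coupling," *Allerton*, 2011.

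[15] H.-B. Chen, J.-C. Mourrat and J. Xia, "Statistical inference of finite-rank tensors," *Ann. H. Lebesgue*, 2022.

[16] A. Kireeva and J.-C. Mourrat, "Breakdown of a concavity property of mutual information for non-Gaussian channels," *Inf. Inference*, 2024.

[17] T. Dominguez and J.-C. Mourrat, "Mutual information for the sparse stochastic block model," *Ann. Probab.*, 2024; and "Critical point representation of the mutual information in the sparse stochastic block model," preprint, 2024.

[18] V. Strassen, "The existence of probability measures with given marginals," *Ann. Math. Statist.*, 1965.

[19] S. Kumar, A. J. Young, N. Macris and H. D. Pfister, "Threshold saturation for spatially coupled LDPC and LDGM codes on BMS channels," *IEEE Trans. Inf. Theory*, 2014.

[20] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[21] J. Barbier and D. Panchenko, "Strong replica symmetry in high-dimensional optimal Bayesian inference," *Commun. Math. Phys.*, 2022.

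[22] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, 1960.

[23] M. Aizenman, R. Sims and S. L. Starr, "Extended variational principle for the Sherrington-Kirkpatrick spin-glass model," *Phys. Rev. B*, 2003.

[24] P. Diaconis and M. Shahshahani, "Generating a random permutation with random transpositions," *Z. Wahrsch. Verw. Gebiete*, 1981.

[25] D. Poulin, J.-P. Tillich and H. Ollivier, "Quantum serial turbo codes," *IEEE Trans. Inf. Theory*, 2009.

[26] D. P. DiVincenzo, P. W. Shor and J. A. Smolin, "Quantum-channel capacity of very noisy channels," *Phys. Rev. A*, 1998.
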